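# Limits of Convex Low-Rank Hankel Approximation for State-Space Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a state-space symmetric system of order ten, the $r*$ relaxation of Grussler, Rantzer and Giselsson was observed to solve the low-rank Hankel approximation problem exactly and to outperform balanced truncation. We determine how far this extends for the infinite Hankel matrices of single-input single-output, state-space symmetric systems with spectral radius at most $\rho<1$. Up to constants that depend only on $\rho$, the ratio of the optimal to the relaxed cost is $\max\{1,r\sigma_{r+1}/\sigma_r\}$, where $\sigma_i$ are the Hankel singular values. Further, if $\sigma_i/\sigma_{i+1}$ is bounded for $r/2\le i\le r$, then no continuous, convex and unitarily invariant surrogate repairs this failure. Each of its minimizers of rank at most $r$ is worse than balanced truncation by a factor of order at least $\sqrt{\log r}$, in both the Frobenius and the $H_\infty$ norm. For nuclear norm regularization, the factor is of order at least $\sqrt r$. The bounds apply to the original example, with $n$ poles in place of ten, at all orders between $\varepsilon n$ and $(1-\varepsilon)n$.

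## I. Introduction

The order of a linear system is the rank of its Hankel matrix, so model reduction can be posed as low-rank approximation under a Hankel constraint. In the Frobenius norm, this problem is commonly convexified through the nuclear norm [2]. An alternative is the convex envelope of the squared error and the rank constraint [1], [3], [4]. Grussler, Rantzer and Giselsson [1] express this envelope by the $r*$ norm and allow real-valued $r$ for tuning. Analogous norms exist for all unitarily invariant norms [5].

The main example in [1] is a state-space symmetric system with ten equally spaced poles. The relaxation has no duality gap at any order, and its models are more accurate than those of balanced truncation. In their conclusion, the authors ask for error bounds and for the system characteristics that cause a duality gap.

In this work, both questions are addressed for single-input single-output, state-space symmetric systems with a fixed bound on the spectral radius and an infinite horizon. We show that the gap is governed by one number: the relaxation is exact if $\sigma_r/(r\sigma_{r+1})$ is large, and it is not exact if this number is small. Exactness at all orders therefore requires the Hankel singular values to decay factorially. When their consecutive ratios are bounded, we prove a lower bound for *all* continuous, convex and unitarily invariant surrogates, even those designed for the given system. Their error exceeds that of balanced truncation by an unbounded factor. Both effects occur in the example of [1] once its grid of poles is refined.

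The suboptimality of the nuclear norm has been observed numerically [1], [6]. Conditions for its exactness are known in Hankel completion [7], and a different, lifted relaxation is exact under small noise [8]. For positive semi-definite Hankel matrices, there are bounds on the singular values [9], on the error of Hankel approximants [10], and on the corresponding rational and meromorphic approximations [11], [12]. To our knowledge, no earlier result determines the $r*$ gap for a class of systems or gives a lower bound for all convex surrogates. From [11], [12] we take the use of Blaschke products in a weighted $L^2$ norm. The positivity in Lemma 4 was suggested by the Lax pairs of Gérard and Grellier [13].

Section II fixes the setting. Section III determines the duality gap, and Section IV treats general surrogates. Section V returns to the example and to finite horizons. Longer proofs are collected in the Appendix.

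## II. Background

### A. Notations

Matrices are real, infinite and indexed from zero. They act on the Hardy space $H^2$, which is identified with $\ell^2$. A function is called *real* if its coefficients are real. For functions, $\langle f,g\rangle$ and $\|f\|$ refer to normalized Lebesgue measure on the unit circle $\mathbb T$. For matrices, $\langle X,Y\rangle=\operatorname{trace}(X^{\mathsf T}Y)$, and $\|X\|$ is the spectral norm. As in [1], for real $t\ge1$ let
$$\|X\|_t^2:=\sum_{i\le\lfloor t\rfloor}\sigma_i^2(X)+(t-\lfloor t\rfloor)\sigma_{\lceil t\rceil}^2(X).$$
The dual norm is $\|\cdot\|_{t*}$, so $\|\cdot\|_{1*}$ is the nuclear norm.

The space of trace class Hankel matrices is $\mathcal H$. A real function $\phi$ on $\mathbb T$ with Fourier coefficients $\phi_j$ defines $\Gamma(\phi):=(\phi_{i+j})$. For real $f,g$,
$$f^{\mathsf T}\Gamma(\phi)g=\langle fg,\phi\rangle,\qquad \|\Gamma(\phi)f\|\le\|\phi\bar f\|.$$

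Let $b_a(z):=(z-a)/(1-\bar az)$ for $|a|<1$. For a Blaschke product $B=\prod_{j=1}^kb_{a_j}$, we write $P_B$ for the orthogonal projection onto
$$K_B:=H^2\ominus BH^2=\{p/q:\deg p<k\},\qquad q=\textstyle\prod_j(1-\bar a_jz).$$
Further, $P^\perp:=I-P$. Three classical theorems are used (see [14]).

- *Kronecker.* A nonzero $M\in\mathcal H$ has rank $k$ if and only if $M=\Gamma(p/q)$, where $p,q$ are coprime, $q$ has no zeros in the closed disc, and $\max\{\deg p+1,\deg q\}=k$. Then $\ker M=BH^2$ for the real Blaschke product $B$ of degree $k$ with denominator $q$. For $M=0$ we take $B=1$.
- *Nehari.* Every bounded Hankel matrix $H$ equals $\Gamma(\phi)$ for some $\phi$ with $\|\phi\|_\infty=\|H\|$.
- *Adamyan–Arov–Krein (AAK).* For $H\in\mathcal H$, some $M\in\mathcal H$ of rank at most $r$ satisfies $\|H-M\|=\sigma_{r+1}(H)$.

If $\operatorname{rank}M\le r$, then $\sigma_{i+r}(H-M)\le\sigma_i(H)$, and therefore
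$$\|H-M\|_F^2\le2r\|H-M\|^2+\sum_{i>r}\sigma_i^2(H).\tag{1}$$

### B. Problem

For $H\in\mathcal H$, the optimal cost and the cost of the $r*$ relaxation are
$$p_r(H):=\inf_{M\in\mathcal H,\ \operatorname{rank}M\le r}\|H-M\|_F^2,$$
$$d_r(H):=\inf_{M\in\mathcal H}\left[\|M\|_{r*}^2-2\langle H,M\rangle+\|H\|_F^2\right].\tag{2}$$
Since $\|M\|_{r*}\ge\|M\|_F$, with equality for rank at most $r$, we have $d_r\le p_r$.

We consider minimal single-input single-output systems
$$x_{k+1}=Ax_k+\xi u_k,\qquad y_k=\xi^{\mathsf T}x_k,\qquad A=A^{\mathsf T}\in\mathbb R^{n\times n},\quad\|A\|\le\rho<1.\tag{3}$$
The Hankel matrix $N$ of (3) has entries $\xi^{\mathsf T}A^{i+j}\xi=\int x^{i+j}d\mu$, where $\mu$ is a positive measure with $n$ atoms in $[-\rho,\rho]$. Thus
$$f^*Nf=\int|f|^2d\mu=:\|f\|_\mu^2 .$$
Throughout, $1\le r<n$, and $\sigma_i,p_r,d_r$ refer to $N$. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $\rho$.

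**Lemma 1.** *For all $i$, $\sigma_{i+1}\le\rho^2\sigma_i$. For every Blaschke product $B$ of degree $k$,*
$$\sigma_{k+1}\le\operatorname{trace}(P_B^\perp N)\le\|B\|_\mu^2/(1-\rho^2).$$

*Proof.* Deleting the first row and column of $N$ gives the Hankel matrix of $x^2d\mu$, which is $\preceq\rho^2N$. Interlacing proves the first claim. The second follows from the min-max principle and the orthonormal basis $(z^jB)_{j\ge0}$ of $BH^2$. ∎

Balanced truncation gives a stable model of order at most $r$ with $H_\infty$ error at most $2\sum_{i>r}\sigma_i$ [15]. The $H_\infty$ error of any stable model with Hankel matrix $M$ is at least $\|N-M\|$. By (1) and Lemma 1,
$$\|N-M\|_F\le C\sqrt r\,\|N-M\|\qquad\text{if }\operatorname{rank}M\le r.\tag{4}$$
Hence balanced truncation has $H_\infty$ error at most $C\sigma_{r+1}$ and Frobenius error at most $C\sqrt r\,\sigma_{r+1}$.

### C. Convex Surrogates

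A *surrogate* is a continuous convex function $\psi$ on the trace class such that $\psi(UMV)=\psi(M)$ for all orthogonal $U,V$. It may depend on $N$ and $r$, and it defines the problem
$$\underset{M\in\mathcal H}{\text{minimize}}\quad\psi(M)-\langle N,M\rangle.\tag{5}$$
The choice $\psi=\frac12\|\cdot\|_{t*}^2$ is the approach of [1] with real-valued parameter $t$. The choice $\psi=\frac12\|\cdot\|_F^2+\tau\|\cdot\|_{1*}$ is nuclear norm regularization. The nuclear norm may also be replaced by any of the norms in [5], or by a non-convex spectral penalty that keeps $\psi$ convex and continuous.

## III. The Duality Gap of the $r*$ Approach

We start with a bound that needs no symmetry of the system.

**Proposition 1.** *Let $H\in\mathcal H$ and $\epsilon^2:=\sum_{i>r}\sigma_i^2(H)>0$. Then*
$$\epsilon^2\le d_r(H)\le p_r(H)\le(2r+1)\epsilon^2 .$$
*If $\sigma_r(H)\ge2(2r+1)\epsilon$, then $d_r(H)=p_r(H)$.*

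The proof is in Appendix A. For the systems (3), both factors of order $r$ turn out to be necessary. Call a bounded matrix $Z$ a *multiplier* for $M\in\mathcal H$ if it commutes with the projection onto the range of $M$ and
$$\langle Z,H\rangle=\langle N-M,H\rangle\qquad\text{for all }H\in\mathcal H.$$

**Lemma 2.** *Let $M\in\mathcal H$ have rank at most $r$. Then $\|N-M\|_F\ge c\sqrt r\,\sigma_{r+1}$, and every multiplier for $M$ satisfies $\|Z\|\ge c\,r\sigma_{r+1}$.*

This lemma is proved in Appendix B. It leads to the order of the gap.

**Theorem 1.** *For every system (3) and $1\le r<n$, we have $c\,r\sigma_{r+1}^2\le p_r\le C\,r\sigma_{r+1}^2$ and*
$$c\max\Big\{1,\frac{r\sigma_{r+1}}{\sigma_r}\Big\}\le\frac{p_r}{d_r}\le C\max\Big\{1,\frac{r\sigma_{r+1}}{\sigma_r}\Big\}.$$
*The duality gap is zero if $\sigma_r\ge Cr\sigma_{r+1}$ and positive if $\sigma_r\le cr\sigma_{r+1}$.*

*Proof.* The bounds on $p_r$ and the condition for a zero gap follow from Proposition 1 and Lemmas 1 and 2. It remains to show that $d_r$ is of order $\min\{p_r,\sigma_r\sigma_{r+1}\}$.

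Let $T(M):=\sum_{i>r}\sigma_i(M)$. We claim that
$$\sigma_r(M)T(M)\le\|M\|_{r*}^2-\|M\|_F^2\le2\sigma_r(M)T(M)+T(M)^2.\tag{6}$$
The inequalities of von Neumann and Cauchy–Schwarz give $\|M\|_{r*}^2\le\sum_{i<r}\sigma_i^2(M)+(\sigma_r(M)+T(M))^2$, which implies the upper bound. For the lower bound, use $\|M\|_{r*}^2\ge2\langle X,M\rangle-\|X\|_r^2$, where $X$ has the singular vectors of $M$ and singular values $\max\{\sigma_i(M),\sigma_r(M)\}$.

Taking $M=N$ in (2) now gives $d_r\le C\sigma_r\sigma_{r+1}$. Conversely, by (6), any $M\in\mathcal H$ has cost at least $e^2+\sigma_r(M)T(M)$ in (2), where $e:=\|N-M\|_F$. This suffices if $e\ge\frac12\min\{\sqrt{p_r},\sigma_r\}$. Otherwise $\sigma_r(M)\ge\sigma_r/2$, and Proposition 1 gives
$$\sqrt{p_r}\le e+\sqrt{p_r(M)}\le\tfrac12\sqrt{p_r}+\sqrt{2r+1}\,T(M).$$
Hence $T(M)\ge c\sigma_{r+1}$, and the cost is at least $c\sigma_r\sigma_{r+1}$. ∎

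In particular, if the relaxation is exact at all orders $1,\dots,r$, then $\sigma_{r+1}\le C^r\sigma_1/r!$.

## IV. Real-Valued $r$ and Other Surrogates

A duality gap does not by itself exclude good models. One could lower the real-valued parameter until the rank is at most $r$, as proposed in [1, Section IV], or design another surrogate. Our main result limits all such attempts.

**Theorem 2.** *Suppose that a system (3) satisfies $\sigma_i\le\kappa\sigma_{i+1}$ for $r/2\le i\le r$. Let $M$ solve (5) for any surrogate, and let $\operatorname{rank}M\le r$. Then*
$$\|N-M\|_F\ge c\sqrt{r\log r}\;\sigma_{r+1},\qquad\|N-M\|\ge c\sqrt{\log r}\;\sigma_{r+1},$$
*where $c$ depends only on $\rho$ and $\kappa$. Thus both the Frobenius error and the $H_\infty$ error are at least $c\sqrt{\log r}$ times those of balanced truncation.*

The proof is in Appendices C–E. Its idea is as follows. To remove the tail of $N$, the surrogate needs a slope of order $r\sigma_{r+1}$ at small singular values. By convexity, the slope is at least as large at all greater singular values. About $\log r$ of these are themselves much smaller than $r\sigma_{r+1}$, so they are biased. We show that the resulting errors cannot cancel.

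For the nuclear norm, the loss is larger and no bound on the ratios is needed.

**Proposition 2.** *For a system (3), let $M$ minimize $\frac12\|N-M\|_F^2+\tau\|M\|_{1*}$ over $\mathcal H$, where $\tau>0$, and let $\operatorname{rank}M\le r$. Then $\|N-M\|_F\ge c\,r\sigma_{r+1}$ and $\|N-M\|\ge c\sqrt r\,\sigma_{r+1}$.*

*Proof.* If $M=0$, use $\sigma_1\ge\rho^{-2r}\sigma_{r+1}$. Otherwise, optimality yields a multiplier $Z\in\tau\,\partial\|M\|_{1*}$. It satisfies $\|Z\|\le\tau$ and $\langle N-M,M\rangle=\langle Z,M\rangle=\tau\|M\|_{1*}$. Hence $\|N-M\|_F\ge\tau\ge\|Z\|$, and Lemma 2 and (4) apply. ∎

## V. Model Order Reduction

Consider the systems
$$A=\tfrac{0.9}{n-1}\operatorname{diag}(0,1,\dots,n-1),\qquad\xi=(1,\dots,1)^{\mathsf T}.\tag{7}$$
The case $n=10$ is the example in [1, Section VI].

**Proposition 3.** *For (7) and $1\le r<n$, we have $\sigma_r/\sigma_{r+1}\le Cn^4/(r^2(n-r)^2)$ with an absolute constant $C$.*

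The proof is in Appendix F.

**Corollary 1.** *Fix $0<\varepsilon<1/2$. For (7) with large $n$ and $\varepsilon n\le r\le(1-\varepsilon)n$, the following hold with $c$ depending only on $\varepsilon$.*

1. *$cr\le p_r/d_r\le2r+1$.*
2. *Every minimizer in (2) has rank at least $r+c\log r$.*
3. *The conclusions of Theorem 2 hold.*

*Proof.* By Proposition 3, $\sigma_i/\sigma_{i+1}\le\kappa=\kappa(\varepsilon)$ for $\varepsilon n/2\le i\le(1-\varepsilon/2)n$. Items 1 and 3 follow from Proposition 1 and Theorems 1 and 2. If a minimizer in (2) has rank at most $r+s$ with $0\le s\le\varepsilon n/2$, then
$$cr\kappa^{-2s}\sigma_{r+1}^2\le p_{r+s}\le d_r\le C\kappa\sigma_{r+1}^2.$$
This proves item 2. ∎

By Proposition 1, the gap of (7) is thus of the largest order that any matrix in $\mathcal H$ can have.

The computations in [1] use a leading $L\times L$ block $N_L$ of $N$. Our lower bounds for the $r*$ approach persist when $L$ is large.

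**Proposition 4.** *Fix a system (3) and $r$, and let $p_r^L,d_r^L$ be the costs for $N_L$ over $L\times L$ Hankel matrices. Then $\liminf_Lp_r^L/d_r^L\ge p_r/d_r$. Suppose also that the assumption on $\kappa$ in Theorem 2 holds, and that $M_L$ has rank at most $r$ and solves the $t_L*$ relaxation for $N_L$, with arbitrary $t_L\ge1$. Then $\liminf_L\|N_L-M_L\|_F\ge c\sqrt{r\log r}\,\sigma_{r+1}$, with $c$ as in Theorem 2.*

*Proof.* Pad finite matrices with zeros. Truncations of any element of $\mathcal H$ converge in nuclear norm, so $\limsup d_r^L\le d_r$. A Frobenius-bounded sequence of $L\times L$ Hankel matrices of rank at most $r$ has a weakly convergent subsequence, whose limit is Hankel of rank at most $r$. Norms are lower semicontinuous, so $\liminf p_r^L\ge p_r$.

If $t_L>r$, then $M_L$ also solves the $r*$ relaxation, whose cost is nowhere smaller and is the same at $M_L$. We may therefore assume $t_L\le r$. Comparison with $0$ shows that the $M_L$ are bounded. Along a subsequence that attains the limit inferior, let $t_L\to t$ and $M_L\to M$ weakly. The ratio of the $t_L*$ and $t*$ norms tends to one uniformly. The two facts above then show that $M$ solves the $t*$ relaxation for $N$. Theorem 2 and lower semicontinuity finish the proof. ∎

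## VI. Conclusion

For the systems (3), the $r*$ relaxation is exact precisely when $\sigma_r/\sigma_{r+1}$ is of order at least $r$, up to constants that depend on $\rho$. If the ratios are bounded, then every surrogate loses an unbounded factor against balanced truncation. The constants have not been optimized, and the results are consistent with the good performance reported for $n=10$.

We do not know whether some surrogate attains the factor $\sqrt{\log r}$. Theorem 2 does not cover methods that give up unitary invariance, such as the re-weighting suggested in [1] or lifted relaxations as in [8].

## Appendix

### A. Proof of Proposition 1

The inequality $\|M\|_{r*}^2-2\langle H,M\rangle\ge-\|H\|_r^2$ gives $d_r(H)\ge\epsilon^2$. The AAK theorem and (1) give $p_r(H)\le(2r+1)\epsilon^2$.

For exactness, we construct a dual certificate as in [1, Proposition 3]. By weak compactness, $p_r(H)$ is attained at some $M$. Let $E:=H-M$. Then
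$$\sigma_r(M)\ge\sigma_r(H)-\|E\|_F\ge(2r+1)\epsilon,$$
so $M=\Gamma(p/q)$ has rank exactly $r$. Let $B$ be its Blaschke product and $P:=P_B$.

Varying $p$ and $q$ shows that $E$ is orthogonal to $\Gamma((p_1q-pq_1)/q^2)$ for all real $p_1,q_1$ with $\deg p_1<r$ and $\deg q_1\le r$. By Kronecker's conditions, the map $(p_1,q_1)\mapsto p_1q-pq_1$ has a one-dimensional kernel. It is therefore onto the polynomials of degree less than $2r$. So $E\perp\Gamma(h)$ for all real $h\in K_{B^2}$, and in particular $E\perp M$.

Let $X\in\mathcal H$. In the basis $(z^jB)$, the compression $P^\perp XP^\perp$ is Hankel. Let $\phi$ be its Nehari symbol, and set $X':=\Gamma(B^2\phi)$. Then $X$ and $X'$ have the same compression, which means that $X-X'=\Gamma(h)$ with $h\in K_{B^2}$. Moreover,
$$\|X'\|_F^2\le2\|X'P\|_F^2+\|P^\perp XP^\perp\|_F^2\le(2r+1)\|P^\perp XP^\perp\|_F^2 .$$
Hence $|\langle E,X\rangle|=|\langle E,X'\rangle|\le(2r+1)\epsilon\|P^\perp XP^\perp\|_F$. By the Riesz theorem, some $Z=P^\perp ZP^\perp$ satisfies $\|Z\|_F\le\sigma_r(M)$ and $\langle Z,X\rangle=\langle E,X\rangle$ on $\mathcal H$. For all $X\in\mathcal H$, it follows that
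$$\|X\|_{r*}^2-2\langle H,X\rangle=\|X\|_{r*}^2-2\langle M+Z,X\rangle\ge-\|M+Z\|_r^2=-\|M\|_F^2 .$$
Thus $d_r(H)\ge\|H\|_F^2-\|M\|_F^2=p_r(H)$. ∎

### B. A Test Matrix and Proof of Lemma 2

Let $M\in\mathcal H$ have rank at most $r$ and Blaschke product $B$, and let $E:=N-M$. Nothing is assumed about the zeros of $B$, so we first separate those near $\mathbb T$.

Fix $\rho_1\in(\rho,1)$ such that $|b_a(x)|^2\ge\rho$ for $|a|>\rho_1$ and $x\in[-\rho,\rho]$. Write $B=B_0B_1$, where $B_0$ collects the zeros with $|a|\le\rho_1$. Both factors are real. Set
$$g:=\deg B_0,\qquad\beta:=r-g\ge\deg B_1,\qquad P:=P_B,\qquad P_0:=P_{B_0}.$$
Lemma 1 gives
$$\|B\|_\mu^2\ge\rho^\beta\|B_0\|_\mu^2\ge c\rho^\beta\sigma_{g+1}\ge c\rho^{-\beta}\sigma_{r+1}.\tag{8}$$

There are $R\in(1,1/\rho_1)$ and $c_0>0$, depending only on $\rho$, such that
$$|b_a(sz)|\le e^{-c_0(1-s)}|b_a(z)|\qquad\text{for }|a|\le\rho_1,\ \ 0\le s\le1,\ \ R^{-1}\le|z|\le R.\tag{9}$$
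Indeed, for $s=1$ and $|z|=1$, the derivative $\partial_s\log|b_a(sz)|$ is a Poisson kernel and is at least $(1-\rho_1)/(1+\rho_1)$. By compactness, (9) holds for $s\ge s_0$ and $R$ near one, for some $s_0<1$. For $s\le s_0$ and $R$ near one, $|b_a(sz)|$ is bounded away from one, while $|b_a(z)|$ is arbitrarily close to one.

Define
$$H:=\int_0^1\Gamma\big(B(s\,\cdot)^2\big)\,ds,\qquad k_w(z):=\frac{B_0(z)-B_0(w)}{z-w}.$$
Then $H\in\mathcal H$, because its entries decay geometrically. Also $k_w\in K_{B_0}$ and $\|k_w\|^2\le(1-|w|^2)^{-1}$.

**Lemma 3.** *We have $\langle E,H\rangle=\|B\|_\mu^2$, and*
$$\|H\|+\|H\|_F^2\le\frac C{g+1},\qquad\|PHP\|_{1*}+\|P^\perp HP^\perp\|_{1*}\le\frac{C(\beta+1)}{g+1}.\tag{10}$$
*Further, for all real $f\in H^2$,*
$$|f^{\mathsf T}P_0HP_0f|\le\frac C{g+1}\ \underset{|w|=1/R}{\operatorname{mean}}\ |\langle k_w,f\rangle|^2.\tag{11}$$

*Proof.* The $j$th antidiagonal of $H$ consists of $j+1$ entries equal to $(B^2)_j/(j+1)$. Since $MB=0$, this gives $\langle E,H\rangle=B^{\mathsf T}EB=\|B\|_\mu^2$.

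Let $\epsilon_s:=e^{-2c_0g(1-s)}$, so that $\int_0^1\epsilon_sds\le C/(g+1)$. By (9), $|B(sz)|^2\le\epsilon_s$ on $\mathbb T$. This bounds $\|H\|$, and also
$$\|H\|_F^2=\sum_j\frac{(B^2)_j^2}{j+1}\le2\int_0^1\|B(s\,\cdot)^2\|^2ds\le\frac C{g+1}.$$

Let $\chi_s(z):=B(sz)^2/B_0(z)^2$. It is analytic and bounded by $\epsilon_s$ for $R^{-1}\le|z|\le1$. For real $f\in K_{B_0}$, the function $\tilde f:=\bar zB_0\bar f$ extends analytically from $\mathbb T$ to the disc, with $\tilde f(w)=\langle k_w,f\rangle$. Now $f^{\mathsf T}\Gamma(B(s\,\cdot)^2)f$ is the mean of $z^2\chi_s\tilde f^2$ over $\mathbb T$. Moving the contour to $|w|=1/R$ and integrating over $s$ proves (11).

Summing (11) over an eigenbasis gives $\|P_0HP_0\|_{1*}\le C/(g+1)$. The matrix $PHP-P_0HP_0$ has rank at most $2\beta$ and norm at most $2\|H\|$. This proves the bound on $\|PHP\|_{1*}$.

Finally, $P^\perp HP^\perp$ is a compression of $P_0^\perp HP_0^\perp$, whose matrix in the basis $(z^jB_0)$ is $\int_0^1\Gamma(\chi_s)ds$. By (9) and Cauchy's estimate,
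$$\chi_s=\sum_{j\in\mathbb Z}\alpha_jz^jB_1(sz)^2,\qquad|\alpha_j|\le\epsilon_sR^{-|j|}.$$
Each $\Gamma(z^jB_1(sz)^2)$ has norm at most one and rank at most $|j|+2\beta+1$. Hence $\|\Gamma(\chi_s)\|_{1*}\le C(\beta+1)\epsilon_s$. ∎

*Proof of Lemma 2.* Note that $(g+1)(\beta+1)\ge r$. By (8) and Lemma 3,
$$\|E\|_F\ge c\sqrt{g+1}\,\|B\|_\mu^2\ge c(\beta+1)\sqrt r\,\sigma_{r+1}.\tag{12}$$
A multiplier satisfies $\|B\|_\mu^2=\langle Z,PHP+P^\perp HP^\perp\rangle$. Therefore
$$\|Z\|\ge c\,\frac{g+1}{\beta+1}\rho^{-\beta}\sigma_{r+1}\ge c\,r\sigma_{r+1}.\qquad∎$$

### C. Squares of Singular Vectors

Let $v_1,\dots,v_n$ be real orthonormal vectors with $Nv_j=\sigma_jv_j$. For real $f$ and $l\ge0$,
$$\langle z^lf,v_j\rangle=\sigma_j^{-1}\int x^lfv_j\,d\mu.\tag{13}$$

**Lemma 4.** *The following hold.*

1. *$|v_j|\le C$ on $\mathbb T$.*
2. *$0\le\langle v_i^2,v_j^2\rangle\le C\sigma_i/\sigma_j$.*
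3. *$c\sum a_j^2\le\|\sum a_jv_j^2\|^2\le C\sum a_j^2$ for all real $a_j$.*
4. *$\|Q\Gamma(v_j^2)Q\|_{1*}\le C(\|QNQ\|/\sigma_j)^{1/2}$ for every orthogonal projection $Q$.*

*Proof.* By (13), $|v_j|^2$ is the average of the Poisson kernels at $x\in[-\rho,\rho]$ with respect to the probability measure $v_j^2d\mu/\sigma_j$. This proves item 1.

By (13), the Fourier coefficients of $F:=v_i\bar v_j$ satisfy $\sigma_iF_l=\sigma_jF_{-l}$ for $l\ge0$. Hence
$$\langle v_i^2,v_j^2\rangle=\sum_{l\in\mathbb Z}F_lF_{-l}=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\int_{\mathbb T}|v_i|^2|v_j|^2.\tag{14}$$
This gives item 2. With Lemma 1, it also shows that the Gram matrix of the $v_j^2$ has bounded row sums, which is the upper bound in item 3.

The fraction in (14) equals
$$\operatorname{sech}(t_i-t_j)=\tfrac12\int_{\mathbb R}e^{\mathrm i\omega(t_i-t_j)}\operatorname{sech}(\pi\omega/2)\,d\omega,\qquad t_i:=\log\sigma_i .$$
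The $t_i$ are separated by $\Delta:=2\log(1/\rho)$. Ingham's inequality [16] states that $\int_{-\Omega}^{\Omega}|\sum x_je^{\mathrm i\omega t_j}|^2d\omega\ge c(\Omega,\Delta)\sum|x_j|^2$ for $\Omega>\pi/\Delta$. So the matrix of these fractions is $\succeq cI$. Apply this to $x_j=a_j|v_j(z)|^2$, integrate over $\mathbb T$, and use $\int_{\mathbb T}|v_j|^4\ge1$. This gives the lower bound in item 3.

Let $S$ be multiplication by $z$. Comparing entries gives
$$\Gamma(v_j^2)=v_jv_j^{\mathsf T}+\sum_{l\ge1}\left[(S^lv_j)(S^{*l}v_j)^{\mathsf T}+(S^{*l}v_j)(S^lv_j)^{\mathsf T}\right].$$
By (13), $\|QS^{*l}v_j\|\le\rho^l(\|QNQ\|/\sigma_j)^{1/2}$ for $l\ge0$. Summation proves item 4. ∎

### D. Localization of the Test Matrix

The next lemma shows that the vectors $k_w$ in (11) are nearly orthogonal to the leading singular vectors of $N$.

**Lemma 5.** *Let $\delta:=C_1\|B_0\|_\mu^2$, where $C_1=C_1(\rho)$ is sufficiently large. Suppose that $\ell$ singular values of $N$ lie in $[2\delta,\theta]$. Then, for $|w|=1/R$, we can write $k_w=k'+k''$ with $\|k'\|\le Ce^{-c\ell}$ and $\|k''\|_\mu\le C\sqrt\theta$.*

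*Proof.* On $K_{B_0}$, define $G:=P_0NP_0$ and $Wf:=P_0(b_wf)$. Let
$$x:=\sqrt{1-|w|^2}\,k_w,\qquad e_w:=\frac{\sqrt{1-|w|^2}}{1-\bar wz}.$$
For $f\in K_{B_0}$, the function $b_wf$ lies in $K_{B_0b_w}=K_{B_0}\oplus\mathbb CB_0e_w$. Computing its last coordinate gives
$$b_wf=Wf+\langle f,x\rangle B_0e_w .$$
In particular, $W^*W=I-xx^*$ and $\|x\|\le1$.

Choose $\gamma=\gamma(\rho)\in(0,1)$ with $|b_w|\le\gamma$ on $[-\rho,\rho]$. Then $\|Wf\|_\mu\le\gamma\|f\|_\mu+C\|B_0\|_\mu|\langle f,x\rangle|$. Since $(\gamma a+b)^2\le\gamma a^2+b^2/(1-\gamma)$, we get $W^*GW\preceq\gamma G+\delta xx^*$. Hence
$$W^*(G+\delta I)W\preceq G':=\gamma G+\delta I.$$
Equivalently, $WG'^{-1}W^*\preceq(G+\delta I)^{-1}$. By the determinant formula for a rank-one update,
$$\begin{aligned}\det\big(I+\theta(G+\delta I)^{-1}\big)&\ge\det\big(I+\theta G'^{-1}(I-xx^*)\big)\\&=\det(I+\theta G'^{-1})\,\big(1-\theta x^*(G'+\theta I)^{-1}x\big).\end{aligned}$$
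Let $\alpha_i$ be the eigenvalues of $G$. Since $\|x\|\le1$, it follows that
$$x^*G'(G'+\theta I)^{-1}x\le\prod_i\frac{1+\theta/(\alpha_i+\delta)}{1+\theta/(\gamma\alpha_i+\delta)}.$$
Every factor is at most one, and it is at most $1-c$ if $\delta\le\alpha_i\le\theta$.

The nonzero $\alpha_i$ are the nonzero eigenvalues of $N-N^{1/2}P_0^\perp N^{1/2}$. By Lemma 1, the subtracted term has norm at most $\delta$. So at least $\ell$ of the $\alpha_i$ lie in $[\delta,\theta]$, and the product is at most $e^{-c\ell}$. The claim follows by letting $k'$ be the component of $k_w$ in the eigenspaces of $G$ with $\alpha_i>\theta$. ∎

### E. Proof of Theorem 2

Here the constants may depend on $\rho$ and $\kappa$. By (4), it is enough to prove the Frobenius bound. By Lemma 2, we may assume that $r$ is large.

*1) Optimality conditions.* Since $\psi$ is continuous and convex, there is a bounded $Y\in\partial\psi(M)$ such that $Y-N$ is orthogonal to $\mathcal H$. Unitary invariance gives
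$$\langle Y,UMV\rangle\le\langle Y,M\rangle\qquad\text{for all orthogonal }U,V.\tag{15}$$
Only (15) and the orthogonality are used below. Both remain valid for the symmetric part of $Y$, so let $Y$ be symmetric. Differentiating (15) at $U=I$ gives $YM=MY$. Thus, with orthonormal $u_i$, signs $s_i$ and $\lambda_1\ge\lambda_2\ge\dots>0$,
$$M=\sum_is_i\lambda_iu_iu_i^{\mathsf T},\qquad Y=\sum_is_iy_iu_iu_i^{\mathsf T}+Y_0,$$
where $Y_0$ acts on $\ker M$.

In (15), we may exchange two of the $\lambda_i$, or replace $s_iu_iu_i^{\mathsf T}$ by $ff'^{\mathsf T}$ with unit vectors $f,f'\in\ker M$. After ordering ties, this yields
$$y_1\ge y_2\ge\dots\ge\|Y_0\|.\tag{16}$$
The matrix $Z:=Y-M$ is a multiplier. Put $\zeta_i:=y_i-\lambda_i\ge-\lambda_i$ and $\nu:=\|Z\|$.

*2) Reductions.* Scale $N$, $M$ and $Y$ so that $\sigma_{r+1}=1$. We may assume that $E=N-M$ satisfies $\|E\|_F\le\sqrt{r\log r}$, since otherwise we are done. In the notation of Appendix B, (12) gives $\beta\le C\sqrt{\log r}$, so $g\ge r/2$. Then (12) and (8) give
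$$c\rho^{-\beta}\le\|B\|_\mu^2\le C\sqrt{\log r},\qquad\|B_0\|_\mu^2\le\rho^{-\beta}\|B\|_\mu^2\le C\log r.\tag{17}$$

By Lemma 1, $\sigma_{\lceil r/2\rceil}$ is exponentially large in $r$. The assumption on $\kappa$ therefore implies that
$$\text{every interval }[\theta,\kappa\theta]\text{ with }1\le\theta\le r\text{ contains some }\sigma_i.\tag{18}$$
Let
$$I:=\{i:\sigma_i\ge r^{0.8}\},\qquad J:=\{j:\sigma_j\ge r^{0.9}\}\subset I.$$

For $i\in I$, we have $|\lambda_i-\sigma_i|\le\|E\|=o(\sigma_i)$, and $s_i=1$ because no eigenvalue of $M$ is below $-\|E\|$. Also $\|Nu_i-\lambda_iu_i\|\le\|E\|$, while the rest of the spectrum of $N$ is at distance at least $(1-\rho^2)\sigma_i$ from $\sigma_i$. With suitable signs of the $u_i$,
$$\eta_i:=\|u_i-v_i\|\le C\|E\|/\sigma_i,\qquad\sum_{i\in I}\eta_i\le r^{-0.29}.\tag{19}$$
Let $Q$ project onto the orthogonal complement of $\{u_i:i\in I\}$. Then
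$$Z=\sum_{i\in I}\zeta_iu_iu_i^{\mathsf T}+Z',\qquad Z'=QZQ,\qquad\|QNQ\|\le2r^{0.8}.$$

*3) The biases do not cancel.* Let $\Lambda^2:=\sum_{j\in J}\zeta_j^2$. We show that
$$\nu\le2\Lambda\le C\sqrt r\,\|E\|_F.\tag{20}$$
By (18), the last index $j\in J$ has $\lambda_j\le Cr^{0.9}$. Hence (16) gives $\nu\le\Lambda+Cr^{0.9}$. Since $\nu\ge cr$ by Lemma 2, the first inequality in (20) follows.

For the second, let $X:=\Gamma(\sum_{j\in J}\zeta_jv_j^2)\in\mathcal H$. Items 1 and 3 of Lemma 4 give $\|Xv_i\|\le C\Lambda$ for all $i$. By item 4, the compression of $X$ to the orthogonal complement of $v_1,\dots,v_r$ has nuclear norm at most $C\sum_J|\zeta_j|\sigma_j^{-1/2}\le C\Lambda$. Consequently,
$$\|X\|_F\le C\sqrt r\,\Lambda .$$

Next we estimate $\langle Z,X\rangle$. Item 4 gives
$$|\langle Z',X\rangle|\le C\nu\sum_{j\in J}|\zeta_j|(r^{0.8}/\sigma_j)^{1/2}\le Cr^{-0.05}\Lambda^2.$$
By (19),
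$$\sum_{i\in I}|\zeta_i|\,\big|u_i^{\mathsf T}Xu_i-v_i^{\mathsf T}Xv_i\big|\le C\nu\Lambda\sum_{i\in I}(\eta_i+\sqrt r\,\eta_i^2)\le Cr^{-0.08}\Lambda^2 .$$
Therefore
$$\langle Z,X\rangle=\sum_{i\in I}\sum_{j\in J}\zeta_i\zeta_j\langle v_i^2,v_j^2\rangle+o(\Lambda^2).$$

By item 3, the terms with $i\in J$ sum to at least $c\Lambda^2$. Now let $i\in I\setminus J$ and $j\in J$. If $\zeta_i$ or $\zeta_j$ is negative, its modulus is at most $\min\{\nu,\lambda_j\}\le(2\nu\sigma_j)^{1/2}$. By item 2 and Lemma 1, these terms sum to at least
$$-C\nu^{3/2}\sum_{i\notin J}\sigma_i\sum_{j\in J}\sigma_j^{-1/2}\ge-C\nu^{3/2}r^{0.45}\ge-Cr^{-0.05}\Lambda^2 .$$
Thus $c\Lambda^2\le\langle Z,X\rangle=\langle E,X\rangle\le C\sqrt r\,\Lambda\|E\|_F$, which proves (20).

*4) The slope is large at small singular values.* Let $H$ be the test matrix of Lemma 3. We claim that
$$\sum_{i\in I}|u_i^{\mathsf T}Hu_i|\le Cr^{-1-c}.\tag{21}$$
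By Lemma 1 and (17), $\sigma_i\|P_0^\perp v_i\|^2\le C\log r$. With (19), this gives $\sum_I\|P_0^\perp u_i\|\le2r^{-0.29}$. Since $\|H\|\le C/r$, replacing $H$ by $P_0HP_0$ changes the sum in (21) by at most $Cr^{-1.29}$.

Apply Lemma 5 with $\theta=\sqrt r$. By (17) and (18), $\ell\ge c\log r$. Hence, for $|w|=1/R$,
$$\Big(\sum_{i\in I}|\langle k_w,u_i\rangle|^2\Big)^{1/2}\le\|k_w\|\sum_{i\in I}\eta_i+\|k'\|+r^{-0.4}\|k''\|_\mu\le Cr^{-c}.$$
Together with (11), this proves (21).

By (20), $\nu\le Cr\sqrt{\log r}$. Since $Z'$ commutes with $P$, we obtain from (8), (10) and (21) that
$$c(\beta+1)\le\|B\|_\mu^2=\langle Z,H\rangle\le\frac{C(\beta+1)}r\|Z'\|+o(1).$$
Therefore $\|Z'\|\ge cr$.

*5) Counting.* Let $i$ be the last index in $I$. By (16), $\|Z'\|\le\max\{y_i,\lambda_i\}$, and by (18), $\lambda_i\le Cr^{0.8}$. So $y_i\ge cr$, and (16) gives $y_j\ge cr$ for all $j\in J$. In particular, $\zeta_j\ge cr$ whenever $r^{0.9}\le\sigma_j\le r^{0.95}$. By (18), there are at least $c\log r$ such indices. Hence $\Lambda\ge cr\sqrt{\log r}$, and (20) gives $\|E\|_F\ge c\sqrt{r\log r}$. ∎

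### F. Proof of Proposition 3

Here $\rho=0.9$. The Blaschke product $B$ of an AAK approximant $M$ of rank at most $r$ satisfies $\|B\|_\mu^2=B^{\mathsf T}(N-M)B\le\sigma_{r+1}$. Move each zero to its nearest point in $[-\rho,\rho]$ in the hyperbolic metric, and add zeros at the origin until the degree is $r$. Neither operation increases $|B|$ on $[-\rho,\rho]$. We may thus assume that
$$B=\frac{\prod_{j=1}^r(z-a_j)}q,\qquad q=\prod_{j=1}^r(1-a_jz),\qquad a_j\in[-\rho,\rho].$$

Let $\pi_j$ be the monic orthogonal polynomials of $d\mu/q^2$, and let $\alpha:=\|\pi_r/q\|_\mu/\|\pi_{r-1}/q\|_\mu$. By the extremal property of $\pi_r$, we have $\|\pi_r/q\|_\mu^2\le\sigma_{r+1}$. The function $f:=\pi_{r-1}/q$ lies in $K_B$, and $\|f\|\ge1$ by Jensen's formula. The space $\mathbb Cf\oplus BH^2$ has codimension $r-1$. Taking the trace of $N$ on it gives
$$\sigma_r\le\|f\|_\mu^2+C\|B\|_\mu^2\le(\alpha^{-2}+C)\sigma_{r+1}.\tag{22}$$

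To bound $\alpha$, we use the shift operators from the difference equation of the Krawtchouk polynomials. Let $h:=\rho/(n-1)$, and equip the functions on $\{0,\dots,n-1\}$ with the weight $q(hy)^{-2}$. Neighbouring weights have bounded ratios, because $rh\le1$. Hence
$$(L_+f)(y):=(n-1-y)f(y+1),\qquad(L_-f)(y):=yf(y-1)$$
define operators of norm at most $Cn$.

Let $X$ be multiplication by $y$, and let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $r$. Then $[X,L_--L_+]=L_++L_-$, and this operator maps $y^j$ to $(n-1-2j)y^j$ plus terms of lower degree. By the three-term recurrence, $\|[\Pi,X]\|_{1*}=2\alpha/h$. Therefore
$$r(n-r)=\operatorname{trace}\big(\Pi(L_++L_-)\big)=\operatorname{trace}\big([\Pi,X](L_--L_+)\big)\le C\alpha n^2 .$$
Inserting this into (22) completes the proof. ∎
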